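# Hyperbolic Interpolation: Minimax Optimal Implicit Bias for Sparse Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic Aware Minimization (HAM) and the pointwise overparameterization $m\odot w$ have an implicit bias between $L_2$ and $L_1$. When noisy labels are fitted exactly, both extremes generalize poorly. We show that the mild bias in between can match the best possible estimator. Our setting is linear regression with $d$ samples, $n\gg d$ isotropic Gaussian features, $s\ll d/\log(n/d)$ relevant weights and noise variance $\sigma^2$. Training starts at zero and runs to zero loss without weight decay.

We derive an asymptotic formula for the excess test error, valid whenever it predicts an error far below $\sigma^2$. It has three phase transitions in the strength of the bias. If $n/d\ge(d/s)^{1+c}$ for some $c>0$, and the true weights are at most $(n/d)^{O(1)}\sigma/\sqrt d$, a polynomially wide range of strengths attains the minimax rate. If $n\ge d^4/s^3$ and the weights are at most $(n/d)^{o(1)}\sigma/\sqrt d$, HAM also comes arbitrarily close to the minimax constant. Finally, squaring HAM's inverse metric and tuning it to $s$ and $\sigma$ gives a flow that is asymptotically minimax among interpolating estimators, without these extra conditions.

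## 1 Introduction

An overparameterized model can fit its training data in many ways, and the optimizer decides which solution is returned. Mirror flow theory describes this choice as the minimization of an implicit regularizer (Gunasekar et al., 2018; Woodworth et al., 2020). Sparse training has turned the description into a design principle, using the reparameterization $m\odot w$ to promote sparsity (Jacobs & Burkholz, 2025).

Jacobs et al. (2025) obtain a similar geometry without extra parameters. Their method HAM alternates a gradient step with an exponential step of strength $\alpha$. They prove that its bias moves from $L_2$ to $L_1$ as $\alpha$ grows, and they credit part of its empirical success to the *mild* sparsity at finite $\alpha$. Their theory does not say why a mild bias should generalize better than a strong one, or which strength is right.

Label noise makes these questions concrete. With many isotropic features, the minimum $L_2$ interpolator loses the signal. The minimum $L_1$ interpolator keeps it, but its error decays only as $\sigma^2/\log(n/d)$ (Wang et al., 2022). Known remedies stop training early or change the regularizer or the parameterization. Chatterji & Long (2022) proposed studying the hyperbolic biases between the two extremes.

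We determine their risk for sparse Gaussian regression. Over a wide range of $\alpha$, the interpolator shrinks relevant weights as a well-tuned Lasso would, and spreads the noise over the remaining weights at negligible cost.

**Table 1:** Interpolators for noisy sparse regression with isotropic features.

| Interpolator | Risk | Main restriction |
|---|---|---|
| Minimum $L_1$ (Wang et al., 2022) | order $\sigma^2/\log(n/d)$ | |
| Minimum $L_q$ (Donhauser et al., 2022) | optimal up to logarithms | $s=1$, large $n$ |
| Modified parameterization (Zhou & Ge, 2023) | optimal up to logarithms | $d$ superlinear in $s$ |
| HAM and $m\odot w$ (Theorem 4.4) | minimax rate, exact constant | bounded weights, $n/d\ge(d/s)^{1+c}$ |
| Squared HAM metric (Theorem 4.6) | minimax among interpolators | tuned to $s$ and $\sigma$ |

Under Assumption 3.1 below, our contributions are:

- We give a risk formula for HAM and $m\odot w$. It holds for every $\alpha$ at which its bias term is $o(\sigma^2)$ (Theorem 4.1).
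- We compute the phase diagram of the cost of fitting noise (Theorem 4.2).
- For bounded weights and enough features, we prove that HAM attains the minimax rate. For weights near the noise floor $\sigma/\sqrt d$, we locate the overparameterization needed for the minimax constant (Theorem 4.4).
- Jacobs et al. (2025) ask whether other mirror maps suit specific tasks better. For this task we exhibit one whose worst-case risk no interpolating method improves asymptotically (Theorems 4.3 and 4.6).

## 2 Related work

**Implicit bias and mirror flow.** The hyperbolic entropy appears in Ghai et al. (2020) and describes diagonal linear networks (Woodworth et al., 2020). Jacobs & Montúfar (2026) study related mirror flows on homogeneous networks. With noisy labels, Vaškevičius et al. (2019) obtain optimal rates through early stopping. We analyze the end point of training.

**Benign overfitting.** Minimum $L_2$ interpolation can generalize when the feature covariance is suitably anisotropic (Bartlett et al., 2020). Adamczak et al. (2026) extend this mechanism to $L_q$ norms. For isotropic features, Muthukumar et al. (2020) show that every interpolator pays about $\sigma^2d/n$. They attain the optimal order with a two-stage procedure that first runs a sparse estimator and then fits its residual. The closest results to ours are those of Donhauser et al. (2022), who found that a moderate bias can beat a strong one, and of Zhou & Ge (2023). We treat the unmodified hyperbolic bias, allow $s$ to be nearly linear in $d$, and obtain exact constants.

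**Exact risk analysis.** We use the convex Gaussian min-max theorem (Thrampoulidis et al., 2015), which Koehler et al. (2021) applied to interpolators. Li & Wei (2021) give exact asymptotics for $L_1$ interpolation when $n$, $d$ and $s$ are proportional. Our reduction to a Euclidean projection is in the spirit of Chatterjee (2014) and Han (2023), who study constrained least squares. The minimax constant without the interpolation requirement is due to Su & Candès (2016). Two of our transitions resemble those for sums of random exponentials (Derrida, 1981; Ben Arous et al., 2005).

## 3 Motivation and derivation of the risk

**Setting.** We observe $y=Z\theta^*+\xi$ and minimize $f(\theta)=\frac12\|Z\theta-y\|^2$. The risk is the excess test error $\mathcal R(\theta)=\|\theta-\theta^*\|^2$.

**Assumption 3.1.** The matrix $Z\in\mathbb R^{d\times n}$ has independent standard normal entries. The target $\theta^*$ is deterministic with at most $s$ nonzero entries, where $s\ge1$. As $d\to\infty$,
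$$\ell:=\log(n/d)\to\infty,\qquad s\ell=o(d).$$
The noise is either *fixed*, meaning a deterministic vector with $\sigma^2:=\|\xi\|^2/d>0$, or *Gaussian*, meaning $\xi\sim\mathcal N(0,\sigma^2I)$ independently of $Z$.

All of $n,s,\sigma,\alpha,\theta^*$ may depend on $d$. Guarantees hold in probability, and $x\sim x'$ means $x/x'\to1$.

**Riemannian gradient flows.** We consider
$$\dot\theta_t=-g^{-1}(\theta_t)\odot\nabla f(\theta_t),\qquad\theta_0=0,\qquad g^{-1}(\theta)=1/\psi'(\alpha\theta),\tag{1}$$
with $\alpha>0$ and an odd link function $\psi$ from Table 2. We write $\chi=\psi^{-1}$. Up to a rescaling of time, the second case is gradient flow on $m\odot w$ from $w_0=0$ and $m_0=\sqrt{2/\alpha}\,\mathbf 1$.

**Table 2:** Inverse metrics and links.

| | HAM | $m\odot w$ | Squared metric |
|---|---|---|---|
| $g^{-1}(\theta)$ | $1+\alpha\lvert\theta\rvert$ | $\sqrt{1+\alpha^2\theta^2}$ | $(1+\alpha\lvert\theta\rvert)^2$ |
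| $\psi(v)$ for $v\ge0$ | $\log(1+v)$ | $\operatorname{arcsinh}v$ | $v/(1+v)$ |

**Lemma 3.2.** If $Z$ has rank $d$, the flow (1) converges to
$$\hat\theta=\arg\min_{Z\theta=y}R(\theta),\qquad R(\theta)=\sum_i\int_0^{\theta_i}\psi(\alpha t)\,dt.$$

*Proof.* This is the standard mirror flow argument. Appendix B.1 recalls it. □

**Heuristic derivation.** Optimality gives $\alpha\hat\theta_i=\chi(\langle Z_i,\nu\rangle)$, where $Z_i$ is a column and $\nu$ a dual vector. For an irrelevant feature, $\langle Z_i,\nu\rangle$ behaves like a Gaussian with standard deviation $\tau=\|\nu\|$. For HAM, $\chi$ is exponential, so these weights are roughly log-normal. Together they must fit the noise, which forces $\tau e^{\tau^2/2}\approx\alpha\sigma\sqrt d/n$.

A relevant weight is shrunk by about $(\sigma/\sqrt d)\,\psi(\alpha|\theta_i^*|)/\tau$. Over a wide range of $\alpha$, the value of $\psi$ is of order $\ell$ and $\tau$ is of order $\sqrt\ell$. The shrinkage is then of order $\sigma\sqrt{\ell/d}$, as for the Lasso.

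**The scalar denoiser.** To make this precise, put $a=\alpha\sigma/\sqrt d$. For $\tau>0$, let $T_\tau$ be the inverse of the odd function
$$x(t)=t+\psi(at)/\tau.$$
Let $H$ be standard normal, with density $\phi$ and upper tail $\bar\Phi$. By Fubini's theorem,
$$\begin{aligned}D(\tau)&:=\mathbb E[H\,T_\tau(H)]=2\int_0^\infty\phi(x(t))\,dt,\\ N(\tau)&:=\mathbb E[T_\tau(H)^2]=4\int_0^\infty t\,\bar\Phi(x(t))\,dt.\end{aligned}\tag{2}$$
The function $D$ increases strictly and continuously from $0$ to $1$. We define $\tau_*$ by $D(\tau_*)=d/n$.

### 3.1 Algorithm: discrete HAM

With gradient descent as base optimizer and no weight decay, HAM is
$$\begin{aligned}\theta_{k+\frac12}&=\theta_k-\eta\nabla f(\theta_k),\\ \theta_{k+1}&=\theta_{k+\frac12}\odot\exp\big(-\eta\alpha\operatorname{sign}(\theta_{k+\frac12})\odot\nabla f(\theta_k)\big).\end{aligned}$$

**Proposition 3.3.** Let $0<\Lambda_-\le\Lambda_+$ be the extreme eigenvalues of $ZZ^\top$. Put $Y=\|y\|/\sqrt{\Lambda_-}$ and $\kappa=(1+3\alpha Y)^2$. If $\theta_0=0$ and $\eta\le1/(8\kappa\Lambda_+)$, then
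$$\|\theta_k-\hat\theta\|\le3\sqrt\kappa\,Y e^{-3\eta\Lambda_-k/8}+6\eta\alpha\kappa\|y\|^2.$$

*Proof.* See Appendix B.1. □

The good strengths below are polynomial in $n$. Their guarantees therefore also hold for the algorithm after polynomially many small steps.

## 4 Theory: Risk analysis

Assumption 3.1 holds throughout. Theorems 4.1, 4.2 and 4.4 apply to both HAM and $m\odot w$.

**The risk formula.** Define a bias term and a noise term,
$$B=\sum_i\min\Big\{|\theta_i^*|,\ \frac{\sigma}{\sqrt d}\frac{\psi(\alpha|\theta_i^*|)}{\tau_*}\Big\}^2,\qquad V=\sigma^2\,\frac nd\,N(\tau_*).$$

**Theorem 4.1.** For fixed noise and any $\alpha$ such that $B=o(\sigma^2)$,
$$\mathcal R(\hat\theta)=(1+o_P(1))(B+V)+o_P(\sigma^2s\ell/d).$$

*Proof.* See Appendices B.2 and B.3. □

**Phase transitions.** We measure the strength of the bias by an exponent $p\in[-\infty,\infty]$, defined by
$$\log(\alpha\sigma/\sqrt d)\,/\,\log(n/d)\to p.$$
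The following function decreases continuously from $1$ to $0$ on $[1,2]$:
$$E(p)=\begin{cases}3-2p,&1\le p\le 4/3,\\[2pt] \dfrac{(2-p)^2}{4(p-1)},&4/3\le p\le2.\end{cases}$$

**Theorem 4.2.** The quantities $\tau_*$ and $V$ satisfy:

| Strength | $\tau_*$ | $V/\sigma^2$ |
|---|---|---|
| $p<1$ | $(1+o(1))\,ad/n$ | $(1+o(1))\,d/n$ |
| $1\le p\le2$ | $\sqrt{(2(p-1)+o(1))\ell}$ | $(d/n)^{E(p)+o(1)}$ |
| $2\le p\le\infty$ | $(1+o(1))\log a/\sqrt{2\ell}$ | $(1-2/p+o(1))/\ell$ |

*Proof.* This is Lemma B.2(i). □

For $p<1$, noise is fitted at minimal cost, but relevant weights are shrunk heavily. For $1<p<2$, the noise cost is still polynomially small, and its exponent changes form at $4/3$. For $p>2$ it decays only logarithmically, and $p=\infty$ gives the $L_1$ value of Wang et al. (2022).

The hypothesis $B=o(\sigma^2)$ holds whenever $\|\theta^*\|=o(\sigma)$. By Theorem 4.2, it also holds if $p>1$ and $\|\theta^*\|_\infty\le(n/d)^{O(1)}\sigma/\sqrt d$.

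**Limits of all estimators.** Our benchmarks are
$$\mathfrak M=\frac{2\sigma^2s\log(n/s)}{d},\qquad\mathfrak I=\frac{\sigma^2d}{n}.$$
Each is a known lower bound (Su & Candès, 2016; Muthukumar et al., 2020). For interpolators they add.

**Theorem 4.3.** Let the noise be Gaussian and fix $\varepsilon>0$. For every estimator $\tilde\theta(Z,y)$ there are $s$-sparse targets with $\|\theta^*\|_\infty^2\le2\sigma^2\log(n/s)/d$ such that $\mathcal R(\tilde\theta)\ge(1-\varepsilon)\mathfrak M$ with probability tending to one. If $Z\tilde\theta=y$ almost surely, the bound improves to $(1-\varepsilon)(\mathfrak M+\mathfrak I)$.

*Proof.* See Appendix B.4. □

**Optimality of a mild bias.** Let $\Theta$ be the set of $s$-sparse vectors with entries at most $M\sigma/\sqrt d$ in absolute value, where $M\ge\ell$. Suppose that
$$d/s=(n/d)^{\rho+o(1)},\qquad M=(n/d)^{\mu+o(1)},\qquad\rho,\mu\in[0,\infty).$$
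For $\rho<1$, let $p_\rho\in(1,2]$ solve $E(p_\rho)=\rho$.

**Theorem 4.4.** Let the noise be Gaussian and $\theta^*\in\Theta$.

(a) If $\rho<1$ and $1<p<p_\rho$, then
$$\mathcal R(\hat\theta)\le\Big(\frac{(p+\mu)^2}{4(p-1)(1+\rho)}+o_P(1)\Big)\mathfrak M.$$
Equality holds when $\theta^*$ has $s$ entries of maximal size.

(b) Let $\rho<1$ and $\mu=0$. As $p\uparrow p_\rho$, the constant in (a) tends to
$$C_\rho=\begin{cases}1,&\rho\le1/3,\\[2pt] 1+\dfrac{(3\rho-1)^2}{8(1-\rho^2)},&1/3<\rho<1.\end{cases}$$
No deterministic choice of $\alpha$ achieves a smaller constant over $\Theta$.

(c) If $\rho>1$ and $(3-\rho)/2<p<1$, then $\mathcal R(\hat\theta)=(1+o_P(1))\,\mathfrak I$.

*Proof.* See Appendix B.4. □

The values $\rho=1$ and $\rho=1/3$ correspond to $n=d^2/s$ and $n=d^4/s^3$. Large weights cost only a constant factor. For example, at $n=d^4/s^3$ and for $s$ equal weights with $\|\theta^*\|=\sigma$, we have $\mu=1/6$ and the constant approaches $81/64$.

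**Remark 4.5.** The rate in (a) holds on a polynomially wide range of $\alpha\sigma$, so a rough guess of the noise level suffices. This is consistent with the observation of Jacobs et al. (2025) that good values of $\alpha$ transfer between tasks.

**A better mirror map.** HAM shrinks large weights more because its link is unbounded. A bounded link removes this effect, and also the loss for $\rho>1/3$.

**Theorem 4.6.** Let the noise be Gaussian and fix $c\in(0,1)$. Use the squared metric with
$$\alpha=\frac{c\,n}{\sigma\sqrt{2d\log(n/s)}}.$$
Then every $s$-sparse target satisfies $\mathcal R(\hat\theta)\le(1+o_P(1))(c^{-2}\mathfrak M+\mathfrak I)$.

*Proof.* See Appendix B.4. □

Letting $c\uparrow1$ matches Theorem 4.3. Thus $\mathfrak M+\mathfrak I$ is the asymptotic minimax risk of interpolation throughout Assumption 3.1.

## 5 Conclusion

In sparse Gaussian regression with enough features, a mild hyperbolic bias attains the minimax rate without early stopping or explicit regularization. Strengthening it towards $L_1$ loses this guarantee, and the transition has an explicit location. Squaring the inverse metric gives an asymptotically optimal interpolator, provided that $s$ and $\sigma$ are known.

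Our results are asymptotic and concern linear models with isotropic Gaussian features. Correlated features, weight decay and deep networks remain open.

## A Gaussian definitions and results

Let $h\in\mathbb R^n$ and $\zeta\in\mathbb R^d$ be independent standard normal vectors.

**Theorem A.1** (Thrampoulidis et al., 2015, special case). For fixed $\xi$ and nonempty compact $K\subset\mathbb R^n$, let
$$X=\min_{u\in K}\|Zu-\xi\|,\qquad X'=\min_{u\in K}\big(\big\|\xi+\|u\|\zeta\big\|-\langle h,u\rangle\big)_+.$$
Then $\mathbb P(X<c)\le2\mathbb P(X'\le c)$ for all $c$. If $K$ is convex, also $\mathbb P(X>c)\le2\mathbb P(X'\ge c)$.

Letting $c\downarrow0$ gives
$$\mathbb P(X=0)\le2\mathbb P(X'=0),\qquad\mathbb P(X>0)\le2\mathbb P(X'>0),\tag{3}$$
the second for convex $K$.

The Gaussian Poincaré inequality states that $\operatorname{Var}G(h)\le\mathbb E\|\nabla G(h)\|^2$. In particular, a nonnegative $1$-Lipschitz function of $h$ lies within $O_P(1)$ of its root mean square.

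We also use that $\phi$ and $\bar\Phi$ are log-concave, that $\bar\Phi(x)\sim\phi(x)/x$ as $x\to\infty$, and that $x\phi(x)\le(1+x^2)\bar\Phi(x)$. Finally, $\|Z\|_{\rm op}\le\sqrt n+\sqrt d+O_P(1)$.

## B Proofs of theoretical statements

### B.1 Convergence

**Proof of Lemma 3.2.** The function $R$ is strictly convex and coercive. So $\hat\theta$ is the unique interpolator with $\psi(\alpha\theta)$ in the row space of $Z$. The flow keeps $\psi(\alpha\theta_t)$ in that space.

The Bregman divergence $\sum_i\int_{\hat\theta_i}^{\theta_{t,i}}(v-\hat\theta_i)\psi'(\alpha v)\,dv$ has time derivative $-2f\le0$. It is coercive because $\psi'(v)\ge(1+|v|)^{-2}$, so the trajectory is bounded. Since $g^{-1}\ge1$, we have $\dot f\le-2\Lambda_-f$. Every limit point therefore equals $\hat\theta$. □

**Proof of Proposition 3.3.** For one coordinate write $v=\alpha\theta_{k,i}$ and $c=-\eta\alpha\,\partial_if(\theta_k)$. The update is $v^+=(v+c)e^{\operatorname{sign}(v+c)c}$. If $|c|\le1/8$, the inequality $|e^z-1-z|\le z^2$ gives
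$$v^+-v=(1+|v|)(c+\vartheta c^2),\qquad|\vartheta|\le2.$$
Between $v$ and $v^+$, the function $(1+|v|)\psi'$ differs from $1$ by at most $\frac32|c|$. Hence
$$|\psi(v^+)-\psi(v)-c|\le4c^2.\tag{4}$$

We use a path-length argument, as in Oymak & Soltanolkotabi (2019). Write $f_k=f(\theta_k)$, and assume inductively that $f_k\le f_0$ and $1+\alpha\|\theta_k\|\le\kappa$. Then $|c|\le\eta\kappa\Lambda_+\le1/8$. The step is $\Delta_k=-\eta A_k\nabla f(\theta_k)$, where $A_k$ is diagonal with entries in $[\frac34,\frac54\kappa]$. With $P_k=-\langle\nabla f(\theta_k),\Delta_k\rangle$,
$$P_k\ge\tfrac34\eta\|\nabla f(\theta_k)\|^2\ge\tfrac32\eta\Lambda_-f_k,\qquad\|\Delta_k\|^2\le\tfrac54\eta\kappa P_k,\qquad f_k-f_{k+1}\ge\tfrac12P_k.$$
These imply $\|\Delta_k\|\le4\sqrt{\kappa/\Lambda_-}\,(\sqrt{f_k}-\sqrt{f_{k+1}})$. The path length is thus at most $3\sqrt\kappa Y$, which closes the induction. The iterates converge to an interpolator $\theta_\infty$, and $\|\theta_k-\theta_\infty\|$ is bounded by the first term of the claim.

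Summing (4) shows that $\psi(\alpha\theta_\infty)-e$ lies in the row space for some $e$ with $\|e\|\le6\eta\alpha^2\|y\|^2$. As $\eta\to0$, every limit point of $\theta_\infty$ is therefore $\hat\theta$, so $1+\alpha\|\hat\theta\|\le\kappa$ as well. Consequently,
$$\frac\alpha\kappa\|\theta_\infty-\hat\theta\|^2\le\langle\psi(\alpha\theta_\infty)-\psi(\alpha\hat\theta),\theta_\infty-\hat\theta\rangle=\langle e,\theta_\infty-\hat\theta\rangle,$$
which gives the second term. □

### B.2 From interpolation to denoising

Here and in B.3 the noise is fixed, and we measure $\theta,\theta^*,\xi$ in units of $\sigma/\sqrt d$. Then $\|\xi\|=d$, the strength $\alpha$ in $R$ becomes $a$, and $\hat u=\hat\theta-\theta^*$ minimizes $R(\theta^*+u)$ subject to $Zu=\xi$.

For all three links, $T_\tau$ is $1$-Lipschitz. For $x\ge0$, the value $T_\tau(x)$ is nondecreasing in $\tau$, and
$$\frac{x}{1+a/\tau}\le T_\tau(x)\le x,\qquad T_\tau(x)\le\frac{\chi(\tau x)}{a},\tag{5}$$
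the last wherever $\chi(\tau x)$ is defined. Let $b(\tau)=\theta^*-T_\tau(\theta^*)$, with $T_\tau$ applied coordinatewise. Its norm is nonincreasing in $\tau$.

**Theorem B.1.** Use any link in Table 2. Let $\varepsilon\in(0,1)$ and $\tau_-<\tau_+$ be deterministic sequences with
$$nD(\tau_-)\le(1-\varepsilon)d,\qquad(1+\varepsilon)d\le nD(\tau_+)\le2d.$$
Put $r^2=s\ell+\|b(\tau_-)\|^2+nN(\tau_+)$ and suppose $r^2=o(\varepsilon^2d)$. Then
$$\|b(\tau_+)\|^2+nN(\tau_-)-o_P(r^2)\le\|\hat u\|^2\le\|b(\tau_-)\|^2+nN(\tau_+)+o_P(r^2).$$

*Proof.* Let $S$ be a set of $s$ coordinates containing the support of $\theta^*$. Define
$$F(u)=\langle h,u\rangle-\tfrac12\|u\|^2=\tfrac12\|h\|^2-\tfrac12\|u-h\|^2,\qquad u^\tau=T_\tau(\theta^*+h)-\theta^*.$$
The vector $u^\tau$ maximizes $F(u)-R(\theta^*+u)/\tau$. We include the limits $u^0=-\theta^*$ and $u^\infty=h$. Both $F(u^\tau)$ and $\|u^\tau_{S^c}\|$ are nondecreasing in $\tau$, and $\|u_S^\tau+b(\tau)_S\|\le\|h_S\|$.

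Set $\delta=r^2(1/r+r^2/d)^{1/2}$. Since $r\to\infty$ and $r^2=o(d)$,
$$\delta=o(r^2),\qquad r+r^4/d=o(\delta).$$

*Step 1: bracketing.* For $\tau=\tau_\pm$, we have $F(u^\tau)=\sum_{i\notin S}h_iT_\tau(h_i)+O_P(r^2)$. The sum has mean $(n-s)D(\tau)$. Since $|T_\tau(x)|\le|x|$, its variance is at most
$$4\ell\,nD(\tau)+n\,\mathbb E[H^4;H^2>4\ell]=O(\ell d).$$
Thus $F(u^{\tau_\pm})=nD(\tau_\pm)+O_P(r\sqrt d)$, and the error is $o_P(\varepsilon d)$. The event
$$\mathcal E=\{F(u^{\tau_-})<d+\delta<F(u^{\tau_+})\}$$
therefore has probability tending to one.

*Step 2: a deterministic sublevel set.* Let $U=\min\{R(\theta^*+u):F(u)\ge d+\delta\}$. On $\mathcal E$, the point $u^{\tau_+}$ is feasible and $u^0$ is not, so $0<U<\infty$. For large $d$, a median $v$ of $U$ thus lies in $(0,\infty)$.

Let $K=\{u:R(\theta^*+u)\le v\}$, a compact convex set. Let $\Pi$ be the projection of $h$ onto $K$, and put $G=\max_KF=F(\Pi)$.

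If $U\le v$, then $G\ge d+\delta$. If $G>d+\delta$, moving $\Pi$ slightly towards $-\theta^*$ shows that $U<v$. Hence $d+\delta$ is a median of $G$.

*Step 3: the norm of the projection.* Slater's condition holds, so $\Pi=u^{\hat\tau}$ for a random $\hat\tau\in(0,\infty]$. On $\mathcal E\cap\{G\le d+\delta\}$ we have $\hat\tau\le\tau_+$, and so
$$\|\Pi_{S^c}\|\le\|u_{S^c}^{\tau_+}\|,\qquad\|\Pi_S\|\ge\|b(\tau_+)\|-\|h_S\|.$$
On $\mathcal E\cap\{G\ge d+\delta\}$ we have $\hat\tau\ge\tau_-$, and so
$$\|\Pi_{S^c}\|\ge\|u_{S^c}^{\tau_-}\|,\qquad\|\Pi_S\|\le\|b(\tau_-)\|+\|h_S\|.$$

Both events eventually have probability at least $1/3$. Each random norm here is $1$-Lipschitz in $h$. The four inequalities therefore hold for the root mean squares, up to $O(1)$. Moreover, $\mathbb E\|h_S\|^2=s=o(r^2)$ and $\mathbb E\|u^\tau_{S^c}\|^2=nN(\tau)+O(s)$.

It follows that $\bar r^2:=\mathbb E\|\Pi\|^2$ satisfies both bounds of the theorem, with errors $o(r^2)$. In particular, $\bar r=O(r)$. Since $\nabla_hG=\Pi$, the Poincaré inequality and Step 2 give
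$$G=d+\delta+O_P(r),\qquad\|\Pi\|=\bar r+O_P(1).\tag{6}$$

*Step 4: comparison.* Comparing squares shows that, uniformly in $0\le t\le\bar r+3\sqrt\delta$,
$$\Big|\|\xi+t\zeta\|-d-\tfrac12t^2\Big|\le\frac{2t|\langle\xi,\zeta\rangle|+t^2\big|\|\zeta\|^2-d\big|+t^4/4}{d}=O_P\Big(r+\frac{r^4}d\Big)=o_P(\delta).$$
Define the compact sets
$$K_1=\{u\in K:\|u\|\le\bar r+3\sqrt\delta\},\qquad K_2=\{u\in K_1:\big|\|u\|-\bar r\big|\ge3\sqrt\delta\}.$$
Uniformly on $K_1$, we have
$$\langle h,u\rangle-\big\|\xi+\|u\|\zeta\big\|=F(u)-d+o_P(\delta).\tag{7}$$

By (6), with probability tending to one, $\Pi\in K_1$ and (7) is positive at $\Pi$. As $K_1$ is convex, (3) shows that it contains a solution of $Zu=\xi$ with probability tending to one.

For $u\in K_2$, the projection inequality gives
$$F(u)\le G-\tfrac12\|u-\Pi\|^2\le d-\tfrac72\delta+o_P(\delta).$$
So (7) is negative throughout $K_2$. By (3), with probability tending to one, $K_2$ contains no solution.

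On these two events, $\hat u\in K$ by minimality. The solutions in $K$ form a convex set that meets $K_1$ and avoids the sphere of radius $\bar r+3\sqrt\delta$. Hence $\hat u\in K_1\setminus K_2$, that is, $\big|\|\hat u\|-\bar r\big|<3\sqrt\delta=o(r)$. □

### B.3 The scalar problem

Call a deterministic sequence $\tau$ *calibrated* if $D(\tau)\sim e^{-\ell}$.

**Lemma B.2.** Use the link of HAM or of $m\odot w$. Suppose $\log a/\ell\to p\in[-\infty,\infty]$, and let $\tau,\tau'$ be calibrated.

(i) The sequences $\tau$ and $e^\ell N(\tau)$ have the asymptotics listed for $\tau_*$ and $V/\sigma^2$ in Theorem 4.2. In particular, $e^\ell N(\tau)=O(1/\ell)$.

(ii) We have $\tau\sim\tau'$ and $N(\tau)\sim N(\tau')$.

(iii) Uniformly in $t>0$, we have $t-T_\tau(t)\sim\min\{t,\psi(at)/\tau\}$.

*Proof.* Both links are concave on $[0,\infty)$, and $\psi(v)-\log v$ converges as $v\to\infty$. For $v\ge0$ they satisfy
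$$v\psi'(v)\le1,\qquad v\le\chi(v)\le ve^v,\qquad v\chi'(v)\le(1+v)\chi(v).\tag{8}$$
By (5), $D(\tau)\ge1/(1+a/\tau)$, so eventually
$$\tau/a\le2e^{-\ell}.\tag{9}$$
By Cauchy–Schwarz, $N\ge D^2$.

*Parts (i) and (ii) for $p\le1$.* Suppose $\tau\ge k\sqrt\ell$ along a subsequence, with $0<k<1$. At $t=e^{-(1-k^2)\ell}$ we then have $x(t)\le(k+o(1))\sqrt\ell$. By (2),
$$D(\tau)\ge2t\,\phi(x(t))\ge e^{-(1-k^2/2+o(1))\ell},$$
contradicting calibration. Hence $\tau=o(\sqrt\ell)$.

For $0\le x\le\sqrt\ell$, the bounds (5), (8) and (9) now give $T_\tau(x)\le xe^{-\ell/2}$. Since $aT_\tau(x)=\chi(\tau x-\tau T_\tau(x))$, the last inequality in (8) yields $aT_\tau(x)=(1+o(1))\chi(\tau x)$ uniformly on this range. Therefore
$$aD(\tau)\sim Q_1(\tau):=\mathbb E[H\chi(\tau H)],\qquad a^2N(\tau)\sim Q_2(\tau):=\mathbb E[\chi(\tau H)^2].$$
Indeed, by (8) the range $|H|>\sqrt\ell$ contributes $o(\tau^j)$ to $Q_j$, while $Q_j\ge\tau^j$.

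The functions $Q_j$ are continuous and strictly increasing. As $\tau\to0$, we have $Q_j\sim\tau^j$. As $\tau\to\infty$, we have $Q_1\sim c_1\tau e^{\tau^2/2}$ and $Q_2\sim c_2e^{2\tau^2}$ with $c_1,c_2>0$.

Calibration gives $Q_1(\tau)\sim Q_1(\tau')$. This implies (ii) along every subsequence on which $\tau$ converges in $[0,\infty]$. When the limit is infinite, we use that it forces $\tau^2-\tau'^2\to0$.

If $p<1$, then $\tau\to0$ by (9), so $\tau\sim ae^{-\ell}$ and $N\sim e^{-2\ell}$. If $p=1$, then $1\le N/D^2=O(e^{\tau^2})=e^{o(\ell)}$. This proves (i) for $p\le1$.

*Exponents for $p>1$.* Consider any sequence $\tau$ with $\log a/(\tau\sqrt\ell)\to\lambda\in(0,\infty)$. In (2), substitute $t=e^{-q\ell}$ for $t\le1$. Locally uniformly in $q\ge0$,
$$x(t)/\sqrt\ell\to\lambda(1-q/p)_+.$$
Large $q$ is controlled by the boundedness of $\phi$ and $\bar\Phi$. The range $t\ge1$ contributes at most $e^{-(\lambda^2/2+o(1))\ell}$, because there $x(t)\ge t+\psi(a)/\tau$. Laplace's method gives $D=e^{-(I_1+o(1))\ell}$ and $N=e^{-(I_2+o(1))\ell}$, where
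$$I_j=\min_{q\ge0}\Big\{jq+\frac{\lambda^2}2\Big(1-\frac qp\Big)_+^2\Big\}=\begin{cases}\lambda^2/2,&\lambda^2\le jp,\\ jp-j^2p^2/(2\lambda^2),&\lambda^2\ge jp.\end{cases}$$

The function $I_1$ is strictly increasing in $\lambda$, and $D$ is monotone in $\tau$. For a calibrated sequence, $\log a/(\tau\sqrt\ell)$ must therefore converge to the root of $I_1=1$. This root is
$$\lambda^2=\frac{p^2}{2(p-1)}\quad(1<p\le2),\qquad\lambda^2=2\quad(p\ge2).$$
This gives the stated asymptotics of $\tau$. For $p\le2$, substitution gives $I_2-1=E(p)$.

*The constant for $p\ge2$.* Put $L=\sqrt{2\ell}$ and $x_0=\psi(a/L)/\tau$. Then $x_0\sim L$ and $L/\tau\to2/p$. For fixed $v>0$,
$$L\big(x(v/L)-x_0\big)\to v+\tfrac2p\log v.$$
So both ratios $\phi(x(v/L))/\phi(x_0)$ and $\bar\Phi(x(v/L))/\bar\Phi(x_0)$ tend to $e^{-v}v^{-2/p}$.

By (8), $L(x(v/L)-x_0)\ge v+(L/\tau)\min\{\log v,0\}$. By log-concavity, for any $\gamma>2/p$ both ratios are eventually at most $e^{-v/2}\max\{1,v^{-\gamma}\}$. For $p>2$, dominated convergence gives
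$$D\sim\frac{2\phi(x_0)}{L}\,\Gamma\Big(1-\frac2p\Big),\qquad N\sim\frac{4\phi(x_0)}{L^3}\,\Gamma\Big(2-\frac2p\Big).$$
For $p=2$ the second formula still holds, and Fatou's lemma gives $LD/\phi(x_0)\to\infty$. In both cases $\ell N/D\to1-2/p$. This completes (i).

*Part (ii) for $p>1$.* Differentiating (2), with $x=x(t)$, gives
$$\tau D'=2\int_0^\infty x(x-t)\phi(x)\,dt,\qquad\tau N'=4\int_0^\infty t(x-t)\phi(x)\,dt.$$
The range $t\le e^{-\ell}/2$ carries at most half of $D$. Beyond it, $x\ge x-t=\psi(at)/\tau\ge c\sqrt\ell$ for some $c>0$, since $p>1$. Hence $\tau D'\ge c^2\ell D/2$.

In the second integral, use $x\phi(x)\le(1+x^2)\bar\Phi(x)$ where $x^2\le6\ell$. Since $t\le x$ and $dt\le dx$, the remaining part is at most $4\int_{\sqrt{6\ell}}^\infty x^2\phi(x)\,dx=o(D^2)=o(N)$. Hence $\tau N'\le7\ell N$.

Every sequence between $\tau$ and $\tau'$ is calibrated, so both bounds hold uniformly between them. The first gives $\log(\tau'/\tau)=o(1/\ell)$. The second then gives $N(\tau')\sim N(\tau)$.

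*Part (iii).* The number $\beta=t-T_\tau(t)$ solves $\beta=\psi(a(t-\beta))/\tau$, which gives the upper bound. Fix $\varepsilon\in(0,1)$ and suppose $\beta<(1-\varepsilon)t$. Then $\beta\ge\psi(\varepsilon at)/\tau$.

If $at\le\ell$, concavity and (9) give $\beta\ge\varepsilon at/(\ell\tau)>t$, which is impossible. So $at>\ell$, and by (8),
$$\psi(\varepsilon at)\ge\psi(at)+\log\varepsilon=(1-o(1))\psi(at).$$
As $\varepsilon$ was arbitrary, (iii) follows. □

**Proof of Theorem 4.1.** It suffices to argue along subsequences on which $p$ exists. With $B$ in the original units, put $\varepsilon=(1/\ell+B/\sigma^2+s\ell/d)^{1/4}\to0$. Define $\tau_\pm$ by $nD(\tau_\pm)=(1\pm\varepsilon)d$.

These sequences are calibrated. Lemma B.2 gives
$$\|b(\tau_\pm)\|^2=(1+o(1))\,dB/\sigma^2,\qquad nN(\tau_\pm)\sim dV/\sigma^2=O(d/\ell).$$
Thus $r^2=O(\varepsilon^4d)$ and Theorem B.1 applies. Multiplying by $\sigma^2/d$ proves the claim. □

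### B.4 Optimality

**Proof of Theorem 4.3.** Form $s$ disjoint blocks of $q=\lfloor n/s\rfloor$ coordinates. Independently in each block, set one uniformly random coordinate of $\theta^*$ to $A\sigma/\sqrt d$, where $A^2=2(1-\varepsilon/2)\log q$.

Fix a block, reveal all other blocks, and subtract their contribution from $y$. Let $L_i$ be the likelihood ratio of "coordinate $i$ is active" against pure noise. The true coordinate $i^*$ satisfies
$$\log L_{i^*}=\frac{A^2\|Z_{i^*}\|^2}{2d}+O_P(A)=(1-\varepsilon/2+o_P(1))\log q.$$
The average $\bar L$ of the $L_i$ is the density of the actual law against pure noise, so $\mathbb P(\bar L\le t)\le t$. Hence the posterior probability $\pi_{i^*}=L_{i^*}/(q\bar L)$ tends to zero in probability, and $\mathbb E\sum_i\pi_i^2=\mathbb E\pi_{i^*}\to0$.

By Jensen's inequality, hiding the other blocks cannot increase this second moment. Summing over blocks gives $\mathbb E\|\mathbb E[\theta^*\mid Z,y]\|^2=o(\|\theta^*\|^2)$.

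Let $e=|\tilde\theta|/\|\tilde\theta\|$, with coordinatewise absolute values and $e=0$ if $\tilde\theta=0$. Then $\mathbb E\langle e,\theta^*\rangle=o(\|\theta^*\|)$. Since $\theta^*\ge0$, Markov's inequality gives $|\langle\tilde\theta,\theta^*\rangle|\le o_P(1)\|\tilde\theta\|\|\theta^*\|$. Therefore
$$\mathcal R(\tilde\theta)\ge(1-o_P(1))\big(\|\theta^*\|^2+\|\tilde\theta\|^2\big).$$

Here $\|\theta^*\|^2\sim(1-\varepsilon/2)\mathfrak M$. An interpolator also has $\|\tilde\theta\|^2\ge\|y\|^2/\|Z\|_{\rm op}^2\ge(1-o_P(1))\mathfrak I$. The claims thus hold under the prior, and hence for some deterministic targets. □

In the remaining proofs we condition on the Gaussian noise. This multiplies $\sigma$ by $1+o_P(1)$, which changes none of the limiting exponents or constants.

**Proof of Theorem 4.4.** (a) Theorem 4.2 gives
$$B\le\frac{\sigma^2s}{d}\,\frac{\psi(aM)^2}{\tau_*^2}\sim\frac{\sigma^2s\ell}{d}\,\frac{(p+\mu)^2}{2(p-1)}.$$
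Equality holds for maximal entries, because $M\ge\ell\gg\sqrt\ell$. Since $E(p)>\rho$, we have $V=o(\sigma^2s/d)$. Now apply Theorem 4.1 and $\log(n/s)\sim(1+\rho)\ell$.

(b) If $\rho\le1/3$, then $p_\rho\ge4/3$, and $E(p_\rho)=\rho$ reads $p_\rho^2=4(p_\rho-1)(1+\rho)$. The limit is therefore $1$. It is optimal by Theorem 4.3, whose targets lie in $\Theta$.

If $\rho>1/3$, then $p_\rho=(3-\rho)/2$, and substitution gives $C_\rho$. For the converse, take $s$ entries of maximal size. Then $\|\theta^*\|^2=\sigma^2M^2s/d=o(\sigma^2)$, so Theorem 4.1 applies for every $\alpha$. Pass to a subsequence on which $p$ exists, and use Theorem 4.2:

- If $p>p_\rho$, then $V/\mathfrak M\to\infty$.
- If $1<p\le p_\rho$, then $B\ge(C_\rho-o(1))\mathfrak M$, because $p^2/(p-1)$ decreases on $(1,2]$.
- If $p\le1$, then $\psi(aM)/\tau_*\gg\sqrt\ell$, so $B/\mathfrak M\to\infty$. For $p=1$ this follows from $\tau_*=o(\sqrt\ell)$. For $p<1$ it follows from $\tau_*\sim ae^{-\ell}$ and $\psi(a)\ge\frac12\min\{a,1\}$.

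(c) Here $\tau_*=e^{(p-1+o(1))\ell}$ and $\psi(aM)=O(\ell)$. Thus $B\le\sigma^2e^{(2-2p-\rho+o(1))\ell}=o(\mathfrak I)$. Also $\sigma^2s\ell/d=o(\mathfrak I)$ and $V\sim\mathfrak I$. Theorem 4.1 gives the claim. □

**Proof of Theorem 4.6.** We use the units of B.2. Put $L=\sqrt{2\log(n/s)}$, so that $a\sim c\,e^\ell/L$. Assumption 3.1 implies $sL^2=o(d)$. Fix $\varepsilon\in(0,1/4)$ with $(1+2\varepsilon)c<1$, and let $\tau_\pm=(1\pm2\varepsilon)ae^{-\ell}$. Then $\tau_\pm\to0$, and $\tau_\pm L$ stays below a constant smaller than $1$.

For this link, $\chi(v)=v/(1-v)$ on $[0,1)$. Apply the last bound in (5) where $|H|\le L$, and $|T_\tau(H)|\le|H|$ elsewhere. Together with the lower bound in (5) and $n\mathbb E[H^2;|H|>L]=O(sL)$, dominated convergence gives
$$nD(\tau_\pm)=(1\pm2\varepsilon+o(1))\,d,\qquad nN(\tau_+)\le(1+2\varepsilon+o(1))^2\frac{d^2}n+O(sL).$$
Since $|\psi|\le1$, we have $\|b(\tau_-)\|^2\le s/\tau_-^2$ for every $s$-sparse target. So $r^2=O(sL^2+d^2/n)=o(d)$, and Theorem B.1 gives
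$$\|\hat u\|^2\le(1+o_P(1))\Big(\frac{sL^2}{c^2(1-2\varepsilon)^2}+(1+2\varepsilon)^2\frac{d^2}n\Big).$$
Multiply by $\sigma^2/d$ and let $\varepsilon\downarrow0$. □
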